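# A run-length law for the curvature signs of the planar Conjugate Gradient and the minimal residual

Claude

*Autonomous unpublished manuscript*

**Abstract**

The planar Conjugate Gradient method FLR attaches a curvature sign to each direction it generates. We ask how much these signs alone reveal about convergence, in exact arithmetic. Let $\kappa\ge64$ bound the ratio between the extreme moduli of the nonzero eigenvalues, and let $m_1,\dots,m_R$ be the lengths of the runs of equal signs. For every sign sequence, write the worst relative minimal (MINRES) residual, measured on the range of the matrix, as $e^{-\mathcal E}$. We prove that $\mathcal E$ agrees with
$$\sum_{i=1}^R\min\Big\{\frac{2m_i^2}{\pi\kappa},\ \frac{2m_i}{\sqrt\kappa}\Big\}$$
up to absolute multiplicative and additive constants. For large $\kappa$ the coefficients $2/\pi$ and $2$ are asymptotically exact, for runs with $1\ll m_i\ll\sqrt\kappa$ and $m_i\gg\sqrt\kappa$ respectively. The system may be singular and inconsistent, and an error bound for the Moore-Penrose solution follows.

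**Keywords:** planar conjugate gradient, Lanczos process, indefinite systems, negative curvature, Moore-Penrose pseudoinverse.

**AMS subject classification:** 65F10, 90C30

## 1 Introduction

We study Krylov iterations for the linear system
$$Ax=b,\tag{1}$$
where $A\in\mathbb R^{n\times n}$ is symmetric, and may be both indefinite and singular. Write $b=y+z$, with $0\ne y\in R(A)$ and $z\in N(A)$. No iteration can reduce $z$, so we measure the progress available after $k$ steps by
$$\rho_k=\min\{\|\varphi(A)y\|/\|y\|:\ \deg\varphi\le k,\ \varphi(0)=1\}.$$
The minimum is attained by MINRES [PS75]. Let $\lambda_m$ and $\lambda_M$ be the extreme moduli of the nonzero eigenvalues, and let $\kappa>1$ satisfy $\lambda_M/\lambda_m\le\kappa$. The classical Chebyshev estimates [Gre97] give
$$\rho_k\le2e^{-2k/\sqrt\kappa}\quad(A\text{ semidefinite}),\qquad \rho_k\le2e^{-(k-1)/\kappa}\quad(\text{any }A).\tag{2}$$

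Fasano [Fas04] analyzed the planar Conjugate Gradient (CG) algorithm FLR [Fas05] on system (1). He showed that its normalized residuals are the Lanczos vectors up to signs $s_i$, and he computed these signs from the curvatures met by the algorithm. In that work the signs serve to translate one method into the other. Here we treat them as data: *if only the signs are recorded, how large can $\rho_k$ be?*

The answer is governed by the lengths of the runs of equal curvature signs (Theorem 5.1). In the worst case a run of length $m$ contributes
$$F(m)=\min\{2m^2/(\pi\kappa),\ 2m/\sqrt\kappa\}\tag{3}$$
to $\log(1/\rho_k)$, and the contributions add. For $\kappa\ge64$ this holds for every sign sequence, up to absolute constants. It is asymptotically exact when $\kappa$ is large and the runs are long, with lengths not comparable to $\sqrt\kappa$.

The two orders in (2) correspond to a single long run and to alternating signs. In particular, the order of the signs matters. If $k/2\gg\sqrt\kappa$ positive signs are followed by $k/2$ negative ones, the exponent of the semidefinite case is forced. If the same signs alternate, only the order $k/\kappa$ is guaranteed.

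The closest results known to us come from nonconvex optimization. Royer, O'Neill and Wright [ROW18] prove that CG on a shifted matrix either converges at a square-root rate or exposes a direction of small curvature. Liu and Roosta [LR22] establish monotonicity properties of MINRES until nonpositive curvature appears. Both analyses stop at the first such direction, whereas ours continues through any number of sign changes, given a bound on $\lambda_M/\lambda_m$. Other refinements of (2) require finer spectral intervals [WFS95] or harmonic Ritz values [SS13]. For inconsistent systems, [LMR23, LLR24] recover $A^+b$ at termination. We are not aware of an earlier two-sided estimate in terms of the sign sequence.

Below, $\|\cdot\|$ is the Euclidean norm, $\mathcal K_j(v,A)=\mathrm{span}\{v,\dots,A^{j-1}v\}$, and $\mathrm{sgn}(0)=1$. Arithmetic is exact and the starting point is $x_1=0$. We set $\chi(0)=0$ and
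$$\chi(N)=N\cot\frac{\pi}{2N},\qquad N\ge1.$$
This function is nondecreasing. It satisfies $N^2/2\le\chi(N)\le2N^2/\pi$ for $N\ge2$, and $\chi(N)\sim2N^2/\pi$.

Section 2 relates the signs to the Lanczos matrix. Section 3 proves that each run forces a decrease, and Section 3.1 applies this to $A^+b$. Section 4 constructs slowly converging systems with prescribed signs. Section 5 combines the two estimates, and Section 6 lists what remains open.

## 2 Some general results

Let $\ell$ be the grade of $y$ with respect to $A$. At a step $k_A$, algorithm FLR uses one direction $p_k$, with pivot $d_k=p_k^TAp_k$. At a planar step $k_B$ it uses two directions $p_k,q_k$, with a $2\times2$ pivot $(p_k\ q_k)^TA(p_k\ q_k)$ of determinant $\Delta_k$. We assume that the thresholds make all the pivots nonsingular.

We need two properties from [Fas04, Fas05]: the first $j\le\ell$ directions form a basis of $\mathcal K_j(b,A)$, and directions from different steps are $A$-conjugate.

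**Table 1:** The curvature signs of algorithm FLR.

| Step | Signs recorded |
|---|---|
| $k_A$ | $\sigma_k=\mathrm{sgn}(d_k)$ |
| $k_B$ | $\sigma_k=\mathrm{sgn}(d_k)$, $\ \sigma_{k+1}=\sigma_k\,\mathrm{sgn}(\Delta_k)$ |

Put $s_1=1$ and $s_{j+1}=-\sigma_js_j$. When $\Delta_k<0$ at the planar steps, this is the sign rule of [Fas04, Theorem 5.4].

A *run* of $\sigma=(\sigma_1,\dots,\sigma_k)$ is a maximal string of consecutive equal signs. An index $j\in\{2,\dots,k\}$ is *inner* if $\sigma_{j-1}=\sigma_j$, and *turning* otherwise. Thus a run of length $m$ has $m-1$ consecutive inner indices.

**Lemma 2.1** *Let $\nu_j$ be the number of negative squares of the form $u^TAu$ on $\mathcal K_j(y,A)$, with $\nu_0=0$. Then $\sigma_j=(-1)^{\nu_j-\nu_{j-1}}$ for $j\le\ell$. In particular, the signs depend neither on $z$ nor on the thresholds.*

**Proof.** For any polynomial $g$, the form has the same value at $g(A)b$ and at $g(A)y$. Hence $\nu_j$ can be computed in the basis of FLR directions, where the form is block diagonal. Table 1 records the increments of its negative inertia. $\Box$

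Since $\rho_\ell=0$, we consider $k<\ell$. We scale $A$ so that $\lambda_m=1$. The Lanczos process started at $y$ gives a tridiagonal matrix $J$ of order $\ell$, with diagonal entries $\alpha_j$ and off-diagonal entries $\beta_j>0$, such that
$$\|J\|\le\kappa,\qquad\|J^{-1}\|\le1.$$
Define $P\in\mathbb R^\ell$ by $P_1=1$ and $(JP)_j=0$ for $j<\ell$. Set $Q=J^{-1}e_1$ and $v_j=(P_j,Q_j)^T$. The next formulas are classical (see [GK02, Bro91]).

**Lemma 2.2** *We have $s_jP_j\ge0$, and $P_j\ne0$ at every inner index. Moreover,*
$$\beta_j\det(v_j,v_{j+1})=1,\qquad (J^{-1})_{ij}=P_iQ_j\ \ (i\le j),\qquad \rho_k^{-2}=\sum_{j=1}^{k+1}P_j^2.\tag{4}$$
*If $u_j=g_jP_j$ and $g_\ell=0$, then*
$$u^TJu=-\sum_{j<\ell}\beta_jP_jP_{j+1}(g_j-g_{j+1})^2.\tag{5}$$

**Proof.** Let $T_j$ be the leading block of $J$ of order $j$. Then $P_{j+1}=(-1)^j\det T_j/(\beta_1\cdots\beta_j)$, so Lemma 2.1 gives $s_jP_j\ge0$. For $1<j<\ell$,
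$$\beta_{j-1}v_{j-1}+\alpha_jv_j+\beta_jv_{j+1}=0.\tag{6}$$
Thus $\beta_j\det(v_j,v_{j+1})$ is constant, and its first value is $(JQ)_1=1$. If $P_j=0$, then $P_{j-1}P_{j+1}<0$, so that $\sigma_{j-1}\ne\sigma_j$.

The formula for $J^{-1}$ is verified by multiplying by $J$. In Lanczos coordinates, $A\mathcal K_k(y,A)$ is the hyperplane of $\mathbb R^{k+1}$ orthogonal to $(P_1,\dots,P_{k+1})$, and $\rho_k$ is its distance from $e_1$. Finally, (5) follows by eliminating $\alpha_jP_j$ through $(JP)_j=0$. $\Box$

We shall also use the converse construction.

**Lemma 2.3** *Let $v_j=(P_j,Q_j)^T$, $1\le j\le k+1$, be given, and add the auxiliary vectors $v_0=(0,1)^T$ and $v_{k+2}=(1,0)^T$. Suppose that $D_j=\det(v_j,v_{j+1})\ne0$ for $0\le j\le k+1$. Define a symmetric tridiagonal matrix $J$ of order $k+1$ by*
$$\beta_j=1/D_j,\qquad v_{j-1}/D_{j-1}+\alpha_jv_j+v_{j+1}/D_j=0.\tag{7}$$
*Then $J^{-1}$ is the Green matrix $G_{ij}=P_{\min(i,j)}Q_{\max(i,j)}$. If $P_1,\dots,P_{k+1}$ are nonzero and $f_j=Q_j/P_j$, the system $Jx=e_1$ has*
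$$\sigma_j=\mathrm{sgn}(f_j-f_{j+1})\quad(j\le k),\qquad\rho_k^{-2}=\sum_{j=1}^{k+1}P_j^2/P_1^2.$$

**Proof.** The vector $v_{j-1}/D_{j-1}+v_{j+1}/D_j$ has zero determinant with $v_j$, so $\alpha_j$ is well defined. By (7), the off-diagonal entries of $JG$ vanish, and the diagonal ones equal $(P_{j-1}Q_j-P_jQ_{j-1})/D_{j-1}=1$.

Identity (5) holds with coefficients $1/(f_j-f_{j+1})$. It diagonalizes the form on each $\mathcal K_j(e_1,J)=\mathrm{span}\{e_1,\dots,e_j\}$, which gives the signs. The value of $\rho_k$ follows as in Lemma 2.2. $\Box$

## 3 Issues on the decrease forced by a run

For an interval $I$ of at least two indices, let $J_I$ be the corresponding principal submatrix of the Lanczos matrix, and put
$$a(I)=\Big[\det\sum_{j\in I}v_jv_j^T\Big]^{1/2}>0.$$
This quantity is suggested by the Krein-de Branges formula for the exponential type of a canonical system [dB68]. We first show that the numbers $a(I)$ accumulate into a decrease of the residual. The estimate is in the spirit of Combes and Thomas [CT73].

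**Lemma 3.1** *Let $I_1<\dots<I_r$ be disjoint intervals in $\{2,\dots,k+1\}$, each with at least two indices. Then*
$$\frac1{\rho_k}\ge\cosh\Big(\sum_{c=1}^r\log\big(1+a(I_c)\big)\Big).$$

**Proof.** Put $I_0=\{1\}$, $a_c=a(I_c)$ and $G=J^{-1}$. Let $P^c,Q^c$ be the restrictions of $P,Q$ to $I_c$, extended by zero, and let $w_c=\|P^c\|^2$. For $c\ge1$, let $\eta^c$ be the component of $Q^c$ orthogonal to $P^c$, so that $\|\eta^c\|^2=a_c^2/w_c$. By (4),
$$(P^c)^TG\eta^e=w_c\|\eta^e\|^2\quad(c<e),\qquad (P^c)^TG\eta^e=0\quad(c>e).$$
On $I_c\times I_c$, replacing $Q$ by $\eta^c$ changes $G$ by a multiple of $P^c(P^c)^T$, which annihilates $\eta^c$. Summing over $I_c$ and using $\sum_iP_i\eta^c_i=0$, we obtain
$$(P^c)^TG\eta^c=\sum_{i\le j}(P_i\eta_j^c)^2+\sum_{i>j}P_i\eta^c_iP_j\eta^c_j=\sum_{i\le j}(P_i\eta_j^c)^2-\frac12\sum_i(P_i\eta_i^c)^2\ge0.$$

Now define $g_r=0$ and $g_{c-1}=g_c+a_c\sqrt{1+g_c^2}$, and set
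$$\xi=\sum_{c=0}^rg_cP^c,\qquad\eta=\sum_{e=1}^r(g_{e-1}-g_e)\frac{\eta^e}{\|\eta^e\|^2}.$$
The relations above give $\xi^TG\eta\ge\sum_cw_cg_c^2=\|\xi\|^2$. Since $\|G\|\le1$, we have $\|\xi\|\le\|\eta\|$, that is,
$$g_0^2+\sum_{c\ge1}w_cg_c^2\le\sum_{c\ge1}w_c(1+g_c^2).$$
Hence $1+g_0^2\le\rho_k^{-2}$, by (4).

By convexity, $\sqrt{1+g_{c-1}^2}\ge\sqrt{1+g_c^2}+a_cg_c$. Therefore $g+\sqrt{1+g^2}$ is multiplied by at least $1+a_c$ on passing from $g_c$ to $g_{c-1}$. This gives $\operatorname{arcsinh}g_0\ge\sum_c\log(1+a_c)$. $\Box$

The next lemma is the source of the quadratic term in (3). Its use of phases is related to the Deift-Simon inequality for the density of states [DS83, SS10].

**Lemma 3.2** *If $I$ consists of $N\ge2$ consecutive inner indices, then $a(I)\ge\chi(N)/\kappa$.*

**Proof.** Let $I=\{i+1,\dots,i+N\}$, so that $\sigma_i=\dots=\sigma_{i+N}=:\bar\sigma$. Put $H=\sum_{j\in I}v_jv_j^T$, $M=a(I)^{1/2}H^{-1/2}$ and $\tilde v_j=s_jMv_j$. Then $\det M=1$ and
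$$\sum_{j\in I}\|\tilde v_j\|^2=2a(I).$$

Since $s_jP_j\ge0$, the vectors $\tilde v_i,\dots,\tilde v_{i+N+1}$ lie in a closed half-plane. Since $\det(\tilde v_j,\tilde v_{j+1})=-\bar\sigma/\beta_j$, they always turn in the same direction. The angles $\phi_j\in(0,\pi)$ between $\tilde v_j$ and $\tilde v_{j+1}$ therefore satisfy
$$\sum_{j=i}^{i+N}\phi_j\le\pi,\qquad\beta_j\|\tilde v_j\|\,\|\tilde v_{j+1}\|\sin\phi_j=1.$$

For $j\in I$, relation (6) reads $\bar\sigma\alpha_j\tilde v_j=\beta_{j-1}\tilde v_{j-1}+\beta_j\tilde v_{j+1}$. Its inner product with $\tilde v_j$ gives
$$\bar\sigma\alpha_j\|\tilde v_j\|^2=\cot\phi_{j-1}+\cot\phi_j.$$
Take $u_j=\bar\sigma^j\|\tilde v_j\|$ on $I$, and $u_j=0$ elsewhere. As $\cot\phi+1/\sin\phi=\cot(\phi/2)$,
$$2\kappa\,a(I)\ge\bar\sigma u^TJu=\cot\phi_i+\cot\phi_{i+N}+2\sum_{j=i+1}^{i+N-1}\cot\frac{\phi_j}2.$$

For positive angles with $\phi+\phi'<\pi$,
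$$\cot\phi+\cot\phi'=\frac{\sin(\phi+\phi')}{\sin\phi\,\sin\phi'}\ge2\cot\frac{\phi+\phi'}2.$$
Thus $\kappa\,a(I)$ is at least a sum of $N$ cotangents of positive angles whose total is at most $\pi/2$. The cotangent is convex and decreasing on $(0,\pi/2]$, so this sum is at least $\chi(N)$. $\Box$

For long runs we use polynomial approximation, as in the decay estimates of [DMS84].

**Lemma 3.3** *The inner indices of a run of length $m$ contain at most three disjoint intervals $I$, each with at least two indices, such that*
$$\sum_I\log(1+a(I))\ge2m/\sqrt\kappa-28.$$

**Proof.** Let $\bar\sigma$ be the sign of the run and $I^*$ its set of inner indices. By Lemma 2.2, $\bar\sigma J_{I^*}$ is positive semidefinite. It has at most two eigenvalues below 1. Otherwise some nonzero combination $u$ of three such eigenvectors would vanish at both ends of $I^*$, and then $\|Ju\|=\|J_{I^*}u\|<\|u\|$.

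Starting from the left of $I^*$, take the longest interval $I$, possibly empty, such that $\bar\sigma J_I$ has no eigenvalue below 1. If indices remain, then $I$ and the next index support a vector whose Rayleigh quotient for $\bar\sigma J$ is below 1. Discard that index and the following one, and repeat. The vectors so obtained are mutually orthogonal and $J$-orthogonal, so there are at most two of them. We get at most three intervals, with at least $m-5$ indices in total, on each of which $B=\bar\sigma J_I$ has its spectrum in $[1,\kappa]$.

We claim that such an interval, with $N>3\sqrt\kappa$ indices, satisfies
$$\log(1+a(I))\ge2N/\sqrt\kappa-6.\tag{8}$$
Number its indices from 1 to $N$, and put $U=B^{-1}e_1$ and $V=B^{-1}e_N$. These vectors are combinations of the restrictions of $P$ and $Q$. By (4) and the first row of $B$, the determinant of this change of basis is $\beta_1(U_1V_2-U_2V_1)=\pm V_1\neq0$. Hence
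$$a(I)^2=\frac{\|U\|^2\|V\|^2-(U^TV)^2}{V_1^2}.$$
As $B$ is tridiagonal, $U^TB^jV=0$ for $2\le j\le N$. Thus, for every polynomial $g$ of degree at most $N$,
$$|g(0)\,U^TV+g'(0)V_1|\le\|U\|\,\|V\|\max_{[1,\kappa]}|g|.\tag{9}$$

Let $C_j$ denote the Chebyshev polynomials, let $d=\lceil\sqrt\kappa\,\rceil\le2\sqrt\kappa$, and put
$$t=2(N-d)\operatorname{artanh}\kappa^{-1/2}\ge2N/\sqrt\kappa-4>2.$$
Consider
$$g_1(\lambda)=\frac{1}{\cosh t}\,C_{N-d}\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big),\qquad g_2(\lambda)=\frac{\kappa}{2d^2}\Big[1-C_d\Big(1-\frac{2\lambda}\kappa\Big)\Big].$$
We have $g_1(0)=1$, $|g_1'(0)|\le(N-d)/\sqrt\kappa\le t/2$, $g_2(0)=0$ and $g_2'(0)=1$. On $[1,\kappa]$, $|g_1|\le1/\cosh t$ and $|g_2|\le1$. Applying (9) to $g_1g_2$, and then to $g_1$, gives
$$|V_1|\le\frac{\|U\|\,\|V\|}{\cosh t},\qquad|U^TV|\le\Big(1+\frac t2\Big)\frac{\|U\|\,\|V\|}{\cosh t}.$$
Since $t>2$, it follows that $a(I)^2\ge\cosh^2t-(1+t/2)^2\ge e^{2(t-2)}$. This proves (8).

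We drop the intervals with $N\le3\sqrt\kappa$, for which the right side of (8) is nonpositive. The remaining sum is at least $2(m-5)/\sqrt\kappa-18\ge2m/\sqrt\kappa-28$. $\Box$

**Theorem 3.1** *Let $A$ be symmetric, with $\lambda_M/\lambda_m\le\kappa$ and $\kappa>1$. Suppose that the first $k\le\ell$ curvature signs have run lengths $m_1,\dots,m_R$. Then*
$$\rho_k\le\Big[\cosh\sum_{i=1}^RF^-(m_i)\Big]^{-1},\qquad F^-(m)=\max\Big\{\log\Big(1+\frac{\chi(m-1)}\kappa\Big),\ \frac{2m}{\sqrt\kappa}-28\Big\}.$$

**Proof.** The case $k=\ell$ is trivial, and $F^-(1)=F^-(2)=0$. In each longer run choose either the interval of all its inner indices (Lemma 3.2) or the intervals of Lemma 3.3, whichever gives the larger bound. Then apply Lemma 3.1. $\Box$

### 3.1 The signs and the Moore-Penrose solution

Let $k<\ell$, let $\bar x_k=g(A)b$ minimize $\|b-Ax\|$ on $\mathcal K_k(b,A)$, and put $\bar r_k=b-A\bar x_k$. The point $\hat x_k=\bar x_k-g(0)\bar r_k$ is the minimum-norm refinement introduced in [LMR23].

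**Proposition 3.1** *Under the hypotheses of Theorem 3.1, with $k<\ell$, and whether or not (1) is consistent,*
$$\|\hat x_k-A^+b\|\le\frac{(k+1)\|y\|}{\lambda_m\cosh\sum_iF^-(m_i)}.$$

**Proof.** Put $\varphi(\lambda)=1-\lambda g(\lambda)$. Then $\bar r_k=\varphi(A)y+z$, $\|\varphi(A)y\|=\rho_k\|y\|$, and
$$\hat x_k-A^+b=-(A^++g(0)I)\varphi(A)y.$$
Let $\theta$ be a root of $\varphi$. Write $\varphi(\lambda)=(\lambda-\theta)h(\lambda)$ and $u=h(A)y\ne0$. The minimal residual is orthogonal to $Au$, so
$$\|Au\|^2=|\theta|\,|u^*Au|\le|\theta|\,\|u\|\,\|Au\|.$$
Hence $|\theta|\ge\lambda_m$. Since $g(0)$ is the sum of the reciprocals of the roots, $|g(0)|\le k/\lambda_m$. Theorem 3.1 completes the proof. $\Box$

**Remark 3.1** The point $\bar x_k$ is available from algorithm FLR by residual smoothing [Bro91, ZW94]. It is the mean of the Galerkin points $x_1,\dots,x_{k+1}$ with weights $\|b-Ax_j\|^{-2}$. The point skipped by a planar step $j_B$ is $x_j+(r_j^Tp_j/d_j)p_j$, where $r_j=b-Ax_j$, and it is omitted when $d_j=0$. Our bounds concern this mean, since an individual Galerkin point can have a large residual.

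## 4 Issues on systems with prescribed signs

For $\sigma\in\{+1,-1\}^k$ define the worst-case exponent
$$\mathcal E(\sigma,\kappa)=-\log\,\sup\rho_k.$$
The supremum is over all systems (1), of any order, with $\lambda_M/\lambda_m\le\kappa$ and with first $k$ signs equal to $\sigma$. We bound $\mathcal E$ from above by joining small systems, at most one for each run.

A *cell* of length $N$ is a list $v_i=(P_i,Q_i)^T$, $0\le i\le N$, such that:

- consecutive vectors are linearly independent;
- $P_N=0$, and $P_i>0$ for $0<i<N$;
- either $P_0=0$ and $N\ge2$ (an *ordinary* cell), or $P_0>0$ and $N\ge1$ (an *initial* cell);
- the ratios $Q_i/P_i$ strictly decrease where they are defined.

A cell has a Green matrix $G^c$, and a tridiagonal matrix $J^c$ defined by (7). For the latter we use the auxiliary vector $(1,0)^T$ beyond any end where $P=0$, and $(0,1)^T$ before an initial cell.

The cell is *admissible with margin* $\delta\in(0,1)$ if $\|J^c\|\le\kappa$ and $\|G^c\|<1-\delta$. Put $\theta=\delta$ if $P\perp Q$, and $\theta=\delta/2$ otherwise. The *cost* of the cell is
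$$L=\operatorname{arcsinh}\frac{\|P\|\,\|Q\|}\theta\quad\text{(ordinary)},\qquad L=\log\frac{\|P\|}{P_0\sqrt\theta}\quad\text{(initial)}.$$

**Lemma 4.1** *Let $\kappa\ge64$.*

1. *If $N\ge2$ and $2\chi(N)<\kappa$, there is an admissible ordinary cell of length $N$ and cost at most $\chi(N)/(\kappa-2\chi(N))$.*
2. *Let $2/\sqrt\kappa\le\delta\le1/4$ and $\tau(\delta)=2\operatorname{artanh}\big(1/\sqrt{(1-2\delta)\kappa}\big)$. There are admissible cells of both kinds, of every allowed length $N$, with cost at most $(N-1)\tau(\delta)+\log(6/\delta)$.*

**Proof.** For part 1, let $a=\chi(N)/\kappa$, $\omega_0=\omega_N=1/2$, and $\omega_i=1$ otherwise. Take
$$v_i=\sqrt{2a\omega_i/N}\,\big(\sin(i\pi/N),\ \cos(i\pi/N)\big)^T.$$
Then $P\perp Q$ and $\|P\|^2=\|Q\|^2=a$. The Frobenius norm gives $\|G^c\|\le\sqrt2a<2a$, so we may take $\delta=1-2a$. From (7),
$$\alpha_i=\frac Na\cot\frac\pi N,\qquad\beta_i=-\frac{N}{2a\sin(\pi/N)\sqrt{\omega_i\omega_{i+1}}}.$$
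The positive vector $(\sqrt{\omega_i})$ is an eigenvector of the entrywise modulus of $J^c$, with eigenvalue $\chi(N)/a=\kappa$. Hence $\|J^c\|\le\kappa$. The cost is at most $a/(1-2a)$.

For part 2, put $\tau=\tau(\delta)$, $\mu=1/(1-2\delta)$, $\beta=(\kappa-\mu)/4$, $h=\beta\sinh\tau$ and $\Lambda=1/(1-e^{-2\tau})$. Then
$$2\beta(\cosh\tau+1)=\kappa,\qquad2h=\sqrt{\kappa\mu},\qquad1\le\Lambda\le\coth\frac\tau2=\sqrt{\kappa/\mu}.$$
For $0\le i<N$ take
$$v_i=h^{-1/2}(\sinh i\tau,\ e^{-i\tau})^T\ \ \text{(ordinary)},\qquad v_i=h^{-1/2}(e^{i\tau}/2,\ e^{-i\tau})^T\ \ \text{(initial)}.$$
In the initial cell multiply $v_0$ by $\sqrt\Lambda$. In both cases finish with $v_N=(0,-\delta/\|P\|)^T$.

*The Green matrix.* In the ordinary cell, $0\le G^c_{ij}\le e^{-|i-j|\tau}/(2h)$ for $i,j<N$. The row sums of this block are less than $\coth(\tau/2)/(2h)=1/\mu$.

In the initial cell use the weights $u_0=1/(\sqrt\Lambda(1-e^{-\tau}))$ and $u_j=1$ for $j\ge1$. The same geometric sums give $\sum_{j<N}G^c_{ij}u_j<u_i/\mu$ for $1\le i<N$. For $i=0$ the sum is at most $u_0/(2h(1-e^{-\tau}))<u_0/\mu$.

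In both cases the block has norm less than $1/\mu=1-2\delta$. The last row and column form a matrix of norm $\delta$. Hence $\|G^c\|<1-\delta$.

*The tridiagonal matrix.* Formula (7) gives $|\beta_i|\le\beta$ and $0\le\alpha_i\le2\beta\cosh\tau$ for $i\le N-2$, as well as $0\le\alpha_{N-1}\le\beta$. Moreover,
$$|\beta_{N-1}|=\frac{\|P\|}{\delta P_{N-1}}\le\frac{\sqrt\Lambda}\delta\le\frac\kappa4,\qquad|\alpha_N|=\frac{Q_{N-1}\|P\|^2}{\delta^2P_{N-1}}\le\frac\Lambda{2h\delta^2}\le\frac\kappa4.$$
All absolute row sums are therefore at most $\kappa$.

*The cost.* The initial cell has $\|P\|/P_0=e^{(N-1)\tau}$. The ordinary cell has
$$\|P\|^2\|Q\|^2\le\frac{\Lambda^2}{4h^2}e^{2(N-1)\tau}+\delta^2\le\Big(\frac54e^{(N-1)\tau}\Big)^2.$$
Since $\theta\ge\delta/2$ and $\operatorname{arcsinh}t\le\log(1+2t)$, both costs obey the stated bound. $\Box$

**Theorem 4.1** *Let $\kappa\ge64$, and let $\sigma$ be any sign sequence, with run lengths $m_1,\dots,m_R$. For each run choose one of the values*
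$$F_i^+=m_i\tau(\delta_i)+\log(6/\delta_i),\qquad 2/\sqrt\kappa\le\delta_i\le1/4,\tag{10}$$
$$F_i^+=\frac{\chi(m_i+1)}{\kappa-2\chi(m_i+1)},\qquad\text{allowed if }i\ge2\text{ and }2\chi(m_i+1)<\kappa.\tag{11}$$
*Then $\mathcal E(\sigma,\kappa)\le\sum_iF_i^+$. This remains true if only nonsingular tridiagonal systems of order $k+1$ are admitted.*

**Proof.** *Choice of the cells.* Mark the index $k+1$. After marking $j$, mark the largest turning index not exceeding $j-2$, as long as one exists. Let $j_1<\dots<j_r=k+1$ be the marked indices, and put $j_0=1$ and $N_c=j_c-j_{c-1}$. Then $N_1\ge1$, and $N_c\ge2$ for $c\ge2$.

The signs with indices $j_{c-1},\dots,j_c-2$ belong to the run that starts at $j_{c-1}$. If this is the $i$-th run, then $N_c\le m_i+1$. Lemma 4.1 thus provides an admissible cell of length $N_c$ and cost $L_c\le F_i^+$, initial for $c=1$ and ordinary otherwise. Different cells correspond to different runs, so $\sum_cL_c\le\sum_iF_i^+$.

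*Scaling.* Let $B_1=(-\infty,0]$, and let $B_2,\dots,B_r$ be the consecutive intervals of lengths $L_2,\dots,L_r$ that follow it. The change $(P,Q)\mapsto(\gamma P,\pm Q/\gamma)$, with $\gamma>0$, multiplies $J^c$ and $G^c$ by $\pm1$. In cell $c$ choose the sign $\sigma_{j_{c-1}}$, and choose $\gamma$ so that
$$\|P^c\|^2=\theta_c\int_{B_c}e^{2s}ds.$$
For $c\ge2$, the integrals of $e^{2s}$ and $e^{-2s}$ over $B_c$ have product $\sinh^2L_c$. Hence $\|Q^c\|^2=\theta_c\int_{B_c}e^{-2s}ds$.

*The norm of the Green matrix.* Let $\tilde G$ be the Green matrix of the concatenated lists, and let $u=(u^1,\dots,u^r)\ne0$. On $B_c$ let $\phi$ be the multiple of $e^s$, and $\psi$ the multiple of $e^{-s}$, determined by
$$\int_{B_c}\phi(s)e^sds=|(P^c)^Tu^c|,\qquad\int_{B_c}\psi(s)e^{-s}ds=|(Q^c)^Tu^c|.$$
On $B_1$ take $\psi=0$ instead. By the scaling and the definition of $\theta_c$,
$$\int_{B_c}(\phi^2+\psi^2)\le\theta_c\Big[\frac{((P^c)^Tu^c)^2}{\|P^c\|^2}+\frac{((Q^c)^Tu^c)^2}{\|Q^c\|^2}\Big]\le\delta_c\|u^c\|^2,$$
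where $\delta_c$ is the margin of cell $c$. The off-diagonal blocks therefore contribute to $|u^T\tilde Gu|$ at most
$$2\iint_{s<t}e^{s-t}\phi(s)\psi(t)\,ds\,dt\le\int(\phi^2+\psi^2)\le\sum_c\delta_c\|u^c\|^2.$$
Together with $\|G^c\|<1-\delta_c$, this gives $\|\tilde G\|<1$.

*Joining the cells.* Replace the last vector $(0,Q')^T$ of each cell and the first vector $(0,Q'')^T$ of the next one by the single vector $(0,\hat Q)^T$, where $\hat Q^2=Q'^2+Q''^2$. We obtain $k+1$ vectors, with $P_j=0$ exactly at the marked indices. Let $J$ and $G=J^{-1}$ be their matrices from Lemma 2.3.

Let $W$ be the isometry that sends the coordinate vector of a merged index to $(Q'e'+Q''e'')/\hat Q$, where $e',e''$ are the two original coordinate vectors, and leaves the others unchanged. Then
$$G=W^T\tilde GW,\qquad J=W^T\mathrm{diag}(J^1,\dots,J^r)\,W.$$
The first identity follows from the form of a Green matrix. For the second, the off-diagonal entries agree because each $D_j$ is linear in its two vectors. By (7), rescaling a neighbor does not change a diagonal entry. At a merged index $j$, both sides have diagonal entry $(f_{j+1}-f_{j-1})/\hat Q^2$.

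Consequently $\|J\|\,\|J^{-1}\|<\kappa$. Also $P_1^2=e^{-2L_1}/2$ and $\sum_jP_j^2\le e^{2(L_2+\dots+L_r)}/2$, so
$$\sum_jP_j^2/P_1^2\le\exp\Big(2\sum_cL_c\Big).\tag{12}$$

*The signs.* At each marked index $j$, replace $P_j=0$ by a small number such that $f_j$ has sign $-\sigma_{j-1}$. Then $|f_j|$ is large, and the neighbors of $j$ are unmarked. By Lemma 2.3, the sign produced at index $j-1$ is $\sigma_{j-1}$. If $j\le k$, the one produced at $j$ is $-\sigma_{j-1}=\sigma_j$. All other signs are correct by the monotonicity of the ratios within each cell.

For small perturbations the condition number stays below $\kappa$. Letting them tend to zero, Lemma 2.3 and (12) give the result. $\Box$

## 5 The run-length law

**Theorem 5.1** *There is an absolute constant $C$ with the following properties. Let $\kappa\ge64$, let $\sigma$ be any sign sequence with run lengths $m_1,\dots,m_R$, and put $\Phi=\sum_iF(m_i)$, with $F$ as in (3).*

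1. *We have*
$$\Phi/C-C\le\mathcal E(\sigma,\kappa)\le C\Phi+4.$$
2. *For each $\varepsilon>0$ there is $M$, depending only on $\varepsilon$, such that for $\kappa\ge M$*
$$|\mathcal E(\sigma,\kappa)-\Phi|\le\varepsilon\Phi+C\Phi'+4.$$
*Here $\Phi'$ is the contribution to $\Phi$ of the runs that satisfy neither $M\le m_i\le\sqrt\kappa/M$ nor $m_i\ge M\sqrt\kappa$.*

**Proof.** We start with the upper bound in part 1, using Theorem 4.1. If $m_i\le\sqrt\kappa/4$, then $\chi(m_i+1)\le8m_i^2/\pi\le\kappa/(2\pi)$, and (11) is at most $6F(m_i)$.

With $\delta_i=1/4$, the value (10) is at most $3m_i/\sqrt\kappa+\log24$. This is bounded by an absolute multiple of $F(m_i)$ if $m_i>\sqrt\kappa/4$. Otherwise it is less than 4, which covers a short first run.

For the lower bound, Theorem 3.1 gives
$$\mathcal E\ge\sum_iF^-(m_i)-\log2.\tag{13}$$
If $m\ge28\sqrt\kappa$, then $F^-(m)\ge F(m)/2$. If $3\le m\le28\sqrt\kappa$, then $F^-(m)\ge\log(1+2m^2/(9\kappa))$. This is at least an absolute multiple of $F(m)$, because $m^2/\kappa$ is bounded.

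The runs of length 1 or 2 contribute at most $4k/(\pi\kappa)$ to $\Phi$, while (2) gives $\mathcal E\ge(k-1)/\kappa-\log2$. Averaging this inequality with (13) proves part 1.

For part 2, take $M\ge64$. If $M\le m\le\sqrt\kappa/M$, then
$$\chi(m\pm1)=\frac{2m^2}\pi\big(1+O(1/M)\big),\qquad\frac{\chi(m\pm1)}\kappa=O(M^{-2}).$$
So both $F^-(m)$ and (11) equal $F(m)(1+O(1/M))$.

If $m\ge M\sqrt\kappa$, then $F^-(m)\ge(1-14/M)F(m)$. With $\delta=2/\sqrt M$, the value (10) equals $F(m)(1+O(M^{-1/2}))$.

All implied constants are absolute. For the other runs, and for a short first run, use $F^-\ge0$ and the upper estimates from part 1. Theorem 4.1 and (13) give the assertion once $M$ is large enough. $\Box$

A consequence is that slow convergence requires frequent changes of curvature.

**Proposition 5.1** *Let $\lambda_M/\lambda_m\le\kappa$, with $\kappa\ge64$. Suppose that the first $k$ signs form $R$ runs, and that $\rho_k\ge e^{-t}$ for some $t\ge1$. Then*
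$$k\le C'\max\{t\sqrt\kappa,\ \sqrt{Rt\kappa}\},$$
*where $C'$ is an absolute constant.*

**Proof.** If the runs of length at least $\pi\sqrt\kappa$ cover half of the indices, then $\Phi\ge k/\sqrt\kappa$. Otherwise the Cauchy-Schwarz inequality, applied to the remaining runs, gives $\Phi\ge k^2/(2\pi R\kappa)$. On the other hand $\mathcal E\le t$, so Theorem 5.1 yields $\Phi\le C(t+C)$. $\Box$

## 6 Conclusions and Perspectives

The signs that link algorithm FLR to the Lanczos process take one bit per direction to store. Together with a bound $\kappa\ge64$, they determine the worst-case exponent of the minimal residual up to absolute constants. A run contributes quadratically in its length up to the scale $\sqrt\kappa$, and linearly beyond it. The same signs bound the distance of the refined iterate from $A^+b$.

Two ranges are settled only up to constants. For runs of bounded length, our estimates leave the gap between $\chi(m-1)$ and $\chi(m+1)$. For runs of length comparable to $\sqrt\kappa$, we have not identified the exact contribution, nor shown that the exact exponent is additive over the runs. It also remains to study the signs computed in finite precision.
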